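\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximate Commutativity: A Complete Characterisation and Tight Bounds for Subset Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Commutativity: Characterisation and Tight Bounds}
\institute{}
\maketitle

\begin{abstract}
Lifted model construction compresses a factor by counting over arguments whose values can be permuted without changing its output. If the output may change by a factor of $1+\eps$, the resulting $\eps$-commutative sets are not closed under unions, and the pairwise algorithm for finding a largest one fails. We determine how much structure remains when the $n$ arguments share a range of fixed size. With three or more values, every family that contains the singletons and is closed under subsets is the family of $\eps$-commutative sets of some factor. With two values, there is exactly one further law: minimal non-members have even size. We then ask for a set that is as large as the largest $\eps$-commutative set but may deviate by $(1+\eps)^K$, for a fixed $K\ge1$. For randomised algorithms that access the factor only through yes/no tests of $\eps$-commutativity, we prove that $(1+(\kappa-1)^{\kappa-1}/\kappa^\kappa)^n$ tests are necessary and sufficient up to polynomial factors, where $\kappa=\lfloor K\rfloor$. The base is $2$ for every $K<2$ and drops to $1.25$ at $K=2$. In contrast, an algorithm that reads the full table of $N$ potentials achieves every fixed $K>1$ with $N(\log N)^{O(1)}$ arithmetic operations.
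\end{abstract}

\section{Introduction}

Lifted inference gains its efficiency from treating indistinguishable objects as a group. One source of such groups is a \emph{commutative factor}, whose output depends on some of its arguments only through the number of times each value occurs among them. These arguments can be replaced by a single counting random variable~\cite{Milch}, and the saving grows with their number. Potentials learned from data are rarely exactly equal, so one needs a large set of arguments that is commutative up to a tolerance. This paper shows which collections of such sets can occur and what it costs to find a largest one.

\paragraph{Previous work.}
The advanced colour passing (ACP) algorithm~\cite{ACP} originally found commutative arguments by testing subsets one by one. Luttermann, M\"oller, and Gehrke~\cite{Decor} observed that, in the exact case, testing the $\binom n2$ pairs is enough. Luttermann et al.~\cite{Source} introduced $\eps$-commutativity and bounded the error of the resulting compression. They proved that the property passes to subsets, and gave a factor with three ternary arguments for which it does not pass to unions~\cite[Prop.~1 and Thm.~1]{Source}. Their implementation searches through subsets, and they leave open whether something weaker could take the place of closure under unions. Blais, Weinstein, and Yoshida~\cite{BWY} study partial symmetry of Boolean functions with an error averaged over inputs, whereas $\eps$-commutativity constrains every input.

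The constant in our main bound also governs approximate exhaustive search, as shown by Esmer et al.~\cite{Esmer}. They relax the size of a solution, while we keep the optimal size and relax the tolerance. Our query lower bounds use the standard device of hiding a random set from an oracle algorithm~\cite{Esmer,SF}. The work lies in building factors that hide such a set, and in proving a matching upper bound for all factors. We also use the prefix balancing behind Knuth's balanced codes~\cite{Knuth} and the blocking technique of Matou\v{s}ek's dominance algorithm~\cite{Matousek}.

\paragraph{Our contributions.}
We consider factors whose $n$ arguments share a range of fixed size. First, we characterise their families of $\eps$-commutative sets (Thm.~\ref{thm:char}). Apart from a parity law for Boolean ranges, closure under subsets is the only constraint. Consequently, for tables stored as a default value with exceptions, finding a largest set is NP-hard, although the exact problem is polynomial.

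Second, we determine what can be recovered by allowing a deviation of $(1+\eps)^K$, for fixed $K\ge1$ and $\kappa=\lfloor K\rfloor$. Up to polynomial factors, the smallest fixed list of sets that can take the role of the pairs has $2^{n/\kappa}$ members (Thm.~\ref{thm:crit}), and the optimal number of randomised yes/no tests is $\beta_\kappa^n$ (Thm.~\ref{thm:tests}), where
\[
\beta_\kappa:=1+w_\kappa,\qquad w_\kappa:=(\kappa-1)^{\kappa-1}/\kappa^{\kappa}\qquad(0^0:=1).
\]
Table~\ref{tab:bases} lists the first values. Even if a test reports the exact deviation of a set, polynomially many tests force $K=\Omega(n/\log n)$ (Thm.~\ref{thm:levels}).

Third, we show that reading the full table avoids these lower bounds. Every fixed $K>1$ can be achieved in near-linear time in the table size $N$. For Boolean factors, $K=1$ can be achieved in time $N^{3/2}(\log N)^{O(1)}$, whereas testing all subsets takes about $N^2$ (Thm.~\ref{thm:algo}).

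\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
 & $1\le K<2$ & $2\le K<3$ & $3\le K<4$ & $4\le K<5$\\
\midrule
Fixed list of sets & $2$ & $1.414$ & $1.260$ & $1.189$\\
Randomised tests & $2$ & $1.250$ & $1.148$ & $1.105$\\
\bottomrule
\end{tabular}
\caption{Optimal bases of the exponential number of sets to be tested.}
\label{tab:bases}
\end{table}

\paragraph{Structure of this paper.}
Section~\ref{sec:back} fixes notation, and Sec.~\ref{sec:char} proves the characterisation. Section~\ref{sec:tests} contains the bounds for subset tests, and Sec.~\ref{sec:algo} the algorithms for full tables. One counting argument is carried out in App.~\ref{app:proofs}.

\section{Background}\label{sec:back}

Fix $q\ge2$ and $\eps\in(0,1]$, and let $n\ge2$. A \emph{factor} is a function $\phi\colon\{0,\dots,q-1\}^n\to\mathbb R_{\ge0}$, whose values are called \emph{potentials}. Its full table has $N=q^n$ rows. We identify its arguments with the positions $[n]=\{1,\dots,n\}$. The \emph{histogram} of an assignment records how often each value occurs. For assignments $x,y$, let $\Delta(x,y):=\{i\mid x_i\ne y_i\}$. We write $x\sim_C y$ if $y$ arises from $x$ by permuting the positions in $C$. Equivalently, $x$ and $y$ have the same histogram and $\Delta(x,y)\subseteq C$.

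\begin{definition}[Level]
The \emph{level} $\lambda(C)$ of $C\subseteq[n]$ is the least $K\ge0$ such that $\phi(x)\le(1+\eps)^K\phi(y)$ whenever $x\sim_C y$, or $\infty$ if there is no such $K$. The set $C$ is \emph{$\eps$-commutative} if $\lambda(C)\le1$. We denote the family of $\eps$-commutative sets by $\F_\phi$.
\end{definition}

Since $1-\eps\le1/(1+\eps)$, this agrees with the definition in~\cite{Source}, except that we also admit sets with fewer than two elements. Levels are monotone under inclusion. Compressing a set of level at most $K$ by averaging changes each potential by a factor of at most $(1+\eps)^K$. The contribution $2\ln(1+\eps)$ of the factor to the general error bound of~\cite{Source} is therefore multiplied by $K$.

\begin{definition}[$K$-Relaxed Detection]
For $K\ge1$, \emph{$K$-relaxed detection} asks for a set $C$ with $\lambda(C)\le K$ that is at least as large as every member of $\F_\phi$. A \emph{subset test} reports whether a chosen set belongs to $\F_\phi$.
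\end{definition}

For $K=1$, this is the search for a largest $\eps$-commutative set. Randomised algorithms must succeed with probability at least $2/3$ on every factor. Subset tests are combined by means of the following observation.

\begin{lemma}\label{lem:chain}
Let $B_1,\dots,B_m\in\F_\phi$ be disjoint sets that cover $\Delta(x,y)$, and let $x$ and $y$ have the same histogram on each of them. Then $\phi(x)\le(1+\eps)^m\phi(y)$. Moreover, if all pairs in $C$ are $\eps$-commutative, then $\lambda(C)\le n-1$.
\end{lemma}
\begin{proof}
Overwrite $x$ by $y$ on $B_1,\dots,B_m$ in turn. Each step permutes an $\eps$-commutative set and costs a factor of at most $1+\eps$. For the second claim, write a permutation of $C$ as a product of at most $n-1$ transpositions. \qed
\end{proof}

\section{Families of $\eps$-Commutative Sets}\label{sec:char}

We begin with a Boolean factor in which no proper subset reveals a violation.

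\begin{example}\label{ex:four}
Let $\eps=0.1$, $\phi(0011)=1$, $\phi(1100)=1.21$, and let all other assignments have potential $1.1$. Only $0011$ and $1100$ have a ratio above $1.1$, and they differ everywhere. Hence every proper subset of $[4]$ is $\eps$-commutative, but $[4]$ is not.
\end{example}

We want to place many such violations into one table. The difficulty is that the high potential of one violation can conflict with the low potential of another. We avoid this by giving low potentials only to \emph{sorted} assignments, those with $x_1\le\dots\le x_n$. Each histogram has exactly one sorted assignment. Call $D\subseteq[n]$ \emph{admissible} if $|D|\ge2$ and, in the case $q=2$, $|D|$ is even.

\begin{lemma}\label{lem:anchor}
For every admissible $D$, there are assignments $u^D,v^D$ with the same histogram such that $u^D$ is sorted and $\Delta(u^D,v^D)=D$.
\end{lemma}
\begin{proof}
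Let $D=\{i_1<\dots<i_m\}$. If $m=2h$, let $u^D$ be $0$ before position $i_{h+1}$ and $1$ from there on, and obtain $v^D$ by flipping the positions in $D$.

If $m=2h+1$, then $q\ge3$ and $h\ge1$. Let $u^D$ be $0$ before $i_{h+1}$, be $2$ from $i_m$ on, and be $1$ in between. On $D$ it reads $0^h1^h2$. Let $v^D$ read $1^h2\,0^h$ on $D$ and agree with $u^D$ elsewhere. These two words differ in every position. \qed
\end{proof}

\begin{lemma}\label{lem:realise}
For every family $\mathcal D$ of admissible sets, there is a factor in which $C$ has level $2$ if it contains a member of $\mathcal D$, and level at most $1$ otherwise. All but at most $2|\mathcal D|$ of its potentials equal $1+\eps$.
\end{lemma}
\begin{proof}
For $D\in\mathcal D$, put $\phi(u^D)=1$ and $\phi(v^D)=(1+\eps)^2$. Give all other assignments the potential $1+\eps$. This is consistent because no $v^D$ is sorted.

All levels are at most $2$. If $D\subseteq C$, then $v^D\sim_C u^D$, so $\lambda(C)=2$. Conversely, suppose that $x\sim_C y$ and $\phi(x)>(1+\eps)\phi(y)$. Then $x=v^D$ for some $D\in\mathcal D$, and $y$ is sorted. As $y$ has the histogram of $v^D$, it equals $u^D$. Thus $D=\Delta(x,y)\subseteq C$. \qed
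\end{proof}

\begin{theorem}\label{thm:char}
Let $\F$ be a family of subsets of $[n]$ that contains all sets of size at most one. There is a factor $\phi$ with range size $q$ and $\F_\phi=\F$ if and only if
\begin{enumerate}
\item[(i)] $\F$ is closed under subsets, and
\item[(ii)] in the case $q=2$, every inclusion-minimal set outside $\F$ has even size.
\end{enumerate}
\end{theorem}
\begin{proof}
For sufficiency, apply Lemma~\ref{lem:realise} to the minimal sets outside $\F$. Condition (i) is necessary because levels are monotone. For (ii), let $D$ be minimal outside $\F_\phi$, and take $x\sim_D y$ with $\phi(x)>(1+\eps)\phi(y)$. The same pair shows that $\Delta(x,y)\notin\F_\phi$, so $\Delta(x,y)=D$. Two Boolean assignments with equally many ones differ in an even number of positions. \qed
\end{proof}

The counterexample of~\cite{Source}, a triple all of whose pairs are $\eps$-commutative, is thus impossible with two values, and Ex.~\ref{ex:four} is the smallest Boolean factor in which the pairs are misleading. A ternary factor can have $\binom n{\lfloor n/2\rfloor}$ maximal $\eps$-commutative sets, whereas maximal exactly commutative sets are disjoint.

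The construction also separates the two notions computationally. A \emph{sparse table} consists of a default potential and a list of exceptional rows. Exact commutativity of a pair can be checked on the listed rows alone. By~\cite[Thm.~11]{Decor}, a largest exactly commutative set of a sparse table can then be found in polynomial time.

\begin{corollary}
Fix $q\ge2$, a rational $\eps\in(0,1]$, and $\eta\in(0,1)$. For factors given as sparse tables, it is NP-hard to approximate a largest $\eps$-commutative set within a factor of $n^{1-\eta}$. Under the strong exponential time hypothesis (SETH), no deterministic algorithm finds a largest one in time $(2-\eta)^n$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
If $\mathcal D$ is the edge set of a graph, Lemma~\ref{lem:realise} gives a sparse table whose $\eps$-commutative sets are the independent sets. Approximating a largest independent set within $n^{1-\eta}$ is NP-hard~\cite{Zuckerman}.

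Under SETH, for every $\delta<1$ there is an $r$ such that Hitting Set with $n$ elements and nonempty sets of size at most $r$ cannot be solved in time $O(2^{\delta n})$~\cite{Cygan}. A hitting set of size at most $b$ exists if and only if some set of size at least $n-b$ contains no input set. If $n-b\le r$, this can be decided in polynomial time. Otherwise, replace each input set $D$ of odd size by all sets $D\cup\{i\}$ with $i\notin D$. This does not change which sets of size greater than $r$ contain an input set. Lemma~\ref{lem:realise} now gives a sparse table with $n$ arguments and $O(n^{r+1})$ listed rows, whose largest $\eps$-commutative set decides the instance. \qed
\end{proof}

\section{Subset Tests with Relaxed Tolerance}\label{sec:tests}

Theorem~\ref{thm:char} leaves room for a law that holds only at a larger tolerance. Lemma~\ref{lem:chain} is of this kind, as it gives $K=n-1$ from the pairs. We now determine the cost of a constant $K$. Throughout, $\kappa=\lfloor K\rfloor$, and constants may depend on $q$ and $\kappa$ unless stated otherwise.

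\subsection{Replacement of Pairs by Larger Sets}

Both upper bounds rest on the fact that a permutation can be split into $\kappa$ parts at random.

\begin{lemma}\label{lem:split}
There are constants $a,c$ with the following property. Let $x\sim_C y$, and give each position of $C$ one of $\kappa$ colours, independently and uniformly. With probability at least $n^{-a}$, every colour class has size within $c$ of $|C|/\kappa$, and $x$ and $y$ have the same histogram on every colour class.
\end{lemma}

The proof decomposes the change from $x$ to $y$ into short cycles of values and distributes these evenly. It is given in App.~\ref{app:proofs}.

Call a family $\Q$ of subsets of $[n]$ a \emph{$K$-criterion} if, for every factor and every $C$, we have $\lambda(C)\le K$ whenever all members of $\Q$ contained in $C$ are $\eps$-commutative. This is the role that the pairs play for exact commutativity.

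\begin{theorem}\label{thm:crit}
For fixed $q\ge2$ and $K\ge1$, there is a $K$-criterion with $2^{n/\kappa}n^{O(1)}$ members, and every $K$-criterion has at least $2^{(n-1)/\kappa}-1$ members.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:split} with $C=[n]$. There are at most $q^{2n}$ pairs $x,y$ with the same histogram. By a union bound, there is a list of $O(n^{a+1})$ colourings such that, for each pair, the conclusion of the lemma holds for one of them. Discard colourings with a class larger than $n/\kappa+c$, and let $\Q$ consist of all subsets of the remaining colour classes. Now let $x\sim_C y$, and let $B_1,\dots,B_\kappa$ be the classes of a colouring that serves this pair. The sets $B_j\cap\Delta(x,y)$ belong to $\Q$ and lie in $C$, and $x$ and $y$ have the same histogram on each. If they are $\eps$-commutative, Lemma~\ref{lem:chain} gives $\phi(x)\le(1+\eps)^\kappa\phi(y)$.

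Conversely, let $\Q$ be a $K$-criterion and let $C$ be nonempty and of even size. Join assignments $z,z'$ whenever $z\sim_B z'$ for some $B\in\Q$ with $B\subseteq C$. Let $d(z)$ be the distance from $u^C$ in this graph, and put $\phi(z)=(1+\eps)^{\min\{d(z),\kappa+1\}}$. All these sets $B$ are $\eps$-commutative, so $\lambda(C)\le K<\kappa+1$ and $d(v^C)\le\kappa$. Every position of $C$ changes somewhere along a path from $u^C$ to $v^C$. Hence every set of even size is a union of at most $\kappa$ members of $\Q$, which gives $(|\Q|+1)^\kappa\ge2^{n-1}$. \qed
\end{proof}

Random tests can do better than a fixed list, because a set of high level must contain many sets that fail their test. We write $w=w_\kappa$.

\begin{lemma}\label{lem:many}
For $\kappa\ge2$, there is a constant $b$ such that $\lambda(C)>\kappa$ implies
\[
\sum_{B\subseteq C,\;B\notin\F_\phi}w^{|B|}\ge n^{-b}.
\]
\end{lemma}
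\begin{proof}
Take $x\sim_C y$ with $\phi(x)>(1+\eps)^\kappa\phi(y)$. In the event of Lemma~\ref{lem:split}, some colour class is not $\eps$-commutative, by Lemma~\ref{lem:chain}. By symmetry, with probability at least $n^{-a}/\kappa$, the first class lies outside $\F_\phi$ and has size within $c$ of $|C|/\kappa$. The first class equals a given $B\subseteq C$ of such a size with probability
\[
\kappa^{-|B|}(1-1/\kappa)^{|C|-|B|}=w^{|B|}(1-1/\kappa)^{|C|-\kappa|B|}\le2^{\kappa c}w^{|B|}.
\]
The sum is therefore at least $n^{-a}/(\kappa2^{\kappa c})$. \qed
\end{proof}

\subsection{Tight Bounds on the Number of Tests}

For the lower bounds, we hide one large $\eps$-commutative set among many small ones. Lemma~\ref{lem:realise} cannot be used here, since its levels never exceed $2$.

Let $h\ge1$ and $S\subseteq[n]$. Let $\F_S$ consist of all sets of size at most $2h+1$ and all subsets of $S$. Order the positions so that $S$ comes first, and understand sortedness and Lemma~\ref{lem:anchor} with respect to this order. Join distinct $x,y\in\{0,1\}^n$ if they have the same histogram and $\Delta(x,y)\in\F_S$. Let $d(x)$ be the distance in this graph from $x$ to the sorted assignment with the same histogram. It is finite because $\F_S$ contains all pairs. Define
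\[
\phi_S(x):=(1+\eps)^{d(x)}.
\]
For $q>2$, we first map all nonzero values to $1$, which changes no level.

\begin{lemma}\label{lem:hard}
The levels of $\phi_S$ are integers, and the following hold.
\begin{enumerate}
\item[(i)] $\F_{\phi_S}=\F_S$, and $\lambda(C)\ge1$ whenever $|C|\ge2$.
\item[(ii)] $\lambda(C)\le\lambda_0(C):=\lceil\lfloor|C|/2\rfloor/h\rceil$.
\item[(iii)] $\lambda(C)\ge\lceil m/h\rceil$ for every integer $m$ with $1\le m\le\min\{|C\setminus S|,\,|C|/2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Levels are differences of values of $d$, and so are integers. For every nonempty $D\subseteq C$ of even size, we have $d(u^D)=0$ and hence $\lambda(C)\ge d(v^D)\ge1$.

(i) Members of $\F_S$ have level at most $1$, since $d$ changes by at most one along an edge. A set $C\notin\F_S$ contains a set $D\not\subseteq S$ of size $2h+2$. Then $u^D$ and $v^D$ are not adjacent, so $\lambda(C)\ge2$.

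(ii) Assignments $x\sim_C y$ differ by at most $\lfloor|C|/2\rfloor$ disjoint swaps of a zero and a one. A single edge can perform up to $h$ of these swaps.

(iii) Let $D$ consist of the first $m$ and the last $m$ elements of $C$. The last $m$ lie outside $S$. By the construction in Lemma~\ref{lem:anchor}, the set $Z$ of zeros of $u^D$ therefore contains $S$. The assignment $v^D$ has $m$ ones in $Z$. An edge that permutes only positions in $S$ preserves the number of ones in $Z$, and any other edge changes it by at most $h$. Thus $d(v^D)\ge\lceil m/h\rceil$. \qed
\end{proof}

From now on, let $|S|=s:=2\kappa h+2$. Then $S$ is a largest $\eps$-commutative set. By (iii) with $m=\kappa h+1$, every solution $C$ of $K$-relaxed detection satisfies $|C|\ge s$ and $|C\setminus S|\le\kappa h$. In particular,
\begin{equation}\label{eq:solution}
|C|\ge s\quad\text{and}\quad|C\cap S|>|C|/2.
\end{equation}
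We choose $S$ uniformly among the sets of size $s$. Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives, for each fixed $C$ and $s\le n/2$,
\begin{equation}\label{eq:hoeffding}
\Pr\bigl[|C\cap S|>|C|/2\bigr]\le\exp\bigl(-2(1/2-s/n)^2|C|\bigr).
\end{equation}

\begin{theorem}\label{thm:tests}
Fix $q\ge2$ and $K\ge1$. A randomised algorithm solves $K$-relaxed detection with $\beta_\kappa^n n^{O(1)}$ non-adaptive subset tests. Every randomised algorithm that accesses the factor only through subset tests needs $\Omega(\beta_\kappa^n/\sqrt n)$ tests in the worst case, even if it is adaptive.
\end{theorem}
\begin{proof}
\emph{Upper bound.} For $\kappa=1$, test all $2^n$ sets. For $\kappa\ge2$, select each $B\subseteq[n]$ independently with probability $\min\{1,2n^{b+1}w^{|B|}\}$ and test the selected sets. Return a largest set that contains no set that failed its test.

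No member of $\F_\phi$ is excluded. By Lemma~\ref{lem:many}, a given set of level greater than $\kappa$ escapes exclusion with probability at most $e^{-2n}$. The answer is thus wrong with probability at most $2^ne^{-2n}<1/6$. The expected number of tests is at most
\[
2n^{b+1}\sum_{B\subseteq[n]}w^{|B|}=2n^{b+1}\beta_\kappa^n.
\]
Aborting if six times this bound is exceeded adds at most $1/6$ to the failure probability.

\emph{Lower bound.} For large $n$, choose an even $t=2h+2$ within distance one of $nw/(1+w)$. Stirling's formula gives $\binom nt w^t=\Theta(\beta_\kappa^n/\sqrt n)$. Suppose an algorithm uses at most $T$ tests. Fix its random bits so that it succeeds on $\phi_S$ with probability at least $2/3$ over $S$. Run it against the reference answers that accept exactly the sets of size less than $t$. This fixes at most $T$ tested sets and an output $C_0$, all independent of $S$.

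By Lemma~\ref{lem:hard}(i), the run on $\phi_S$ is identical unless one of these tested sets has size at least $t$ and lies in $S$. We have $s\le\kappa t$. Also $\binom{\kappa t}{t}w^t\le1$, as the left side is a binomial probability. A given tested set therefore causes a deviation with probability at most
\[
\frac{\binom st}{\binom nt}\le\frac1{\binom nt w^t}=O\bigl(\sqrt n/\beta_\kappa^n\bigr).
\]
Next, $C_0$ is a solution with probability $o(1)$. For $\kappa=1$, integrality of the levels and Lemma~\ref{lem:hard}(i) show that the only solution is $S$. For $\kappa\ge2$, we have $\kappa w=(1-1/\kappa)^{\kappa-1}\le1/2$. Hence $s/n$ tends to $\kappa w/(1+w)\in(0,1/2)$, and the claim follows from \eqref{eq:solution} and \eqref{eq:hoeffding}. Altogether, $2/3\le T\cdot O(\sqrt n/\beta_\kappa^n)+o(1)$. \qed
\end{proof}

For $K<2$, the enumeration of all subsets is thus optimal among such algorithms up to a factor of $O(\sqrt n)$. One might hope to gain from tests at other tolerances. The number of tests remains exponential even if each of them returns the exact level.

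\begin{theorem}\label{thm:levels}
Let $q\ge2$, $K\ge1$, and $n\ge8(\kappa+1)$, where $K$ may depend on $n$. A randomised algorithm for $K$-relaxed detection that accesses the factor only by querying levels $\lambda(C)$ needs at least $\frac23\exp\bigl(\frac{n-8}{32\kappa}\bigr)-1$ queries in the worst case.
\end{theorem}
\begin{proof}
Take $h=\lfloor(n-8)/(8\kappa)\rfloor\ge1$, so that $s\le n/4$. Fix the random bits as before and use the reference answers $\lambda_0$. Lemma~\ref{lem:hard} gives $\lambda(C)=\lambda_0(C)$ if $|C|\le2h+1$, by (i) and (ii). It gives the same if $|C\cap S|\le|C|/2$, by (ii) and (iii). Together with \eqref{eq:solution}, success therefore requires that one of the $T$ queried sets of the reference run, or its output, has size at least $2h+2$ and more than half of its elements in $S$. By \eqref{eq:hoeffding}, each of these $T+1$ sets does so with probability at most $e^{-(h+1)/4}\le e^{-(n-8)/(32\kappa)}$. \qed
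\end{proof}

Polynomially many queries hence force $K=\Omega(n/\log n)$. The guarantee $K=n-1$ obtained from the pairs is within a logarithmic factor of this.

\section{Detection without Subset Tests}\label{sec:algo}

A subset test makes a pass over the table and returns one bit. For Boolean factors and $K<2$, Thm.~\ref{thm:tests} shows that about $N$ such passes are needed. We now process all subsets together instead. Arithmetic, comparisons, and rounding a logarithm count as single operations.

Regard assignments as elements of $\mathbb Z_q^n$, so that $\Delta(x,y)$ is the support of $x-y$. For sets $X,Y$ of assignments, the set $\{x-y\mid x\in X,\,y\in Y\}$ is the support of a convolution. The fast Fourier transform on $\mathbb Z_q^n$, which is the Walsh--Hadamard transform for $q=2$, computes it with $O(nN)$ exact operations in $\mathbb Z[e^{2\pi i/q}]$. Thus one convolution suffices to \emph{mark} all sets $\Delta(x,y)$ with $x\in X$ and $y\in Y$. Once all marks are placed, the sets without a marked subset can be listed with $O(n2^n)$ operations, in order of increasing size.

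\begin{theorem}\label{thm:algo}
Fix $q\ge2$, and let $\phi$ be given by its full table.
\begin{enumerate}
\item[(i)] For $\gamma\in(0,1]$, one can deterministically list a family that contains $\F_\phi$ and has only members of level at most $1+\gamma$, with $Nn^{O(1)}/\gamma$ operations. A largest member solves $(1+\gamma)$-relaxed detection.
\item[(ii)] For $q=2$, one can deterministically list $\F_\phi$ with $N^{3/2}n^{O(1)}$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) First test all pairs of arguments and mark those that fail. Let $M=\lceil1/\gamma\rceil$ and $L=2nM$. For $\phi(x)>0$, put $g(x)=\lfloor M\log_{1+\eps}\phi(x)\rfloor$. Then mark $\Delta(x,y)$ for all $x,y$ that have positive potentials and the same histogram and satisfy
\[
(g(x)-g(y))\bmod L\in\{M+1,\dots,nM\}.
\]
One convolution for each histogram and each residue of $g(x)$ does this, so at most $(n+1)^{q-1}L$ convolutions are needed. Output the sets without a marked subset.

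Let $C\in\F_\phi$. No pair in $C$ fails. If $x\sim_C y$ have positive potentials, then $|g(x)-g(y)|\le M$. The residue is then at most $M$ or at least $L-M>nM$. So no subset of $C$ is marked.

Now let $\lambda(C)>1+\gamma$, and suppose that no pair in $C$ fails. Take $x\sim_C y$ with $\phi(x)>(1+\eps)^{1+\gamma}\phi(y)$. Lemma~\ref{lem:chain} gives $\phi(x)\le(1+\eps)^{n-1}\phi(y)$. Both potentials are therefore positive, and $M+1\le g(x)-g(y)\le(n-1)M$. Hence $\Delta(x,y)\subseteq C$ is marked.

(ii) Treat each of the $n+1$ histograms separately. Give each assignment $x$ a first key $\phi(x)$ and a second key $(1+\eps)\phi(x)$. Sort all keys increasingly, placing first keys before second keys in ties. Then $\phi(x)>(1+\eps)\phi(y)$ holds exactly if the first key of $x$ comes after the second key of $y$.

Cut the sorted list into $O(\sqrt N)$ blocks of at most $\lceil\sqrt N\rceil$ keys. In each block, inspect all $O(N)$ pairs of keys and mark the violations found. For each block, use one convolution to mark the violations whose first key lies in this block and whose second key lies in an earlier one. Now $\Delta(x,y)$ is marked precisely for the violating pairs, so the sets without a marked subset form $\F_\phi$. \qed
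\end{proof}

\section{Conclusion}

For a common range of fixed size, $\eps$-commutative sets obey no law beyond closure under subsets and, in the Boolean case, a parity condition. Allowing a deviation of $(1+\eps)^K$ restores part of the structure of exact commutativity, at a cost of $2^{n/\kappa}$ fixed sets or $\beta_\kappa^n$ randomised yes/no tests, up to polynomial factors. Substantially faster detection has to look inside the table, and with any fixed slack it then takes near-linear time.

Two questions remain. For queries that return exact levels, we have shown that exponentially many are needed for every fixed $K$, but we have not determined the optimal base. For full tables, we have no superlinear lower bound, and it is open whether a largest $\eps$-commutative set can be found without slack in time $N^{1+o(1)}$.

\appendix
\section{Detailed Proofs}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:split}]
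The \emph{type} of a position $i\in C$ is $\tau=(x_i,y_i)$. Let $s_\tau$ be the number of positions of type $\tau$. Regard each position as an arc from $x_i$ to $y_i$ in a directed multigraph on $\{0,\dots,q-1\}$. Since $x$ and $y$ have the same histogram on $C$, every vertex has equal in-degree and out-degree. The arcs therefore decompose into simple directed cycles, where loops are allowed.

A simple cycle uses each type at most once, so there are at most $P:=2^{q^2}$ kinds of cycles, each given by its set of types. Distribute the cycles of each kind over the $\kappa$ colours as evenly as possible. Let $b_{\tau,j}$ be the resulting number of positions of type $\tau$ and colour $j$. Then $|b_{\tau,j}-s_\tau/\kappa|\le P$, and every colour class has size within $c:=q^2P$ of $|C|/\kappa$. Each class is a union of cycles, so $x$ and $y$ have the same histogram on it. Both properties depend only on the numbers $b_{\tau,j}$. It remains to bound the probability that a random colouring produces exactly these numbers.

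Fix a type $\tau$. A vector $(e_1,\dots,e_\kappa)$ of colour counts has probability
\[
\frac{s_\tau!}{\kappa^{s_\tau}\,e_1!\cdots e_\kappa!}.
\]
This is largest when the entries differ by at most one. There are at most $(n+1)^\kappa\le n^{2\kappa}$ vectors, so such an even vector has probability at least $n^{-2\kappa}$. The vector $(b_{\tau,1},\dots,b_{\tau,\kappa})$ is reached from it by at most $\kappa(P+1)$ moves of one unit between entries. A move from entry $j$ to entry $j'$ multiplies the probability by $e_j/(e_{j'}+1)\ge1/n$. The required vector hence has probability at least $n^{-\kappa(P+3)}$. The at most $q^2$ types are coloured independently, so the lemma holds with $a:=q^2\kappa(P+3)$. \qed
\end{proof}

\end{document}
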